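# Inverse-Free Solovay–Kitaev from Inexact Digits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Solovay–Kitaev theorem approximates any gate to $N$ bits by $O(N^\alpha)$ gates from a universal set that is closed under inverses. Without inverses, the first algorithm needed $\alpha\approx 8.62$ for a qubit, and the exponent was only recently brought below 3. We obtain a polynomial-time inverse-free algorithm with $\alpha=2.2692\ldots$ for every universal qubit gate set. We also adapt a greedy decomposition into inexact digits from the theory of network pruning, and prove that inverse-free words of length $O(N^{4+\delta})$ suffice in every connected perfect matrix Lie group. These words are found in polynomial time from a table that does not depend on the target, although we cannot build the table in polynomial time. With inverses no table is needed and the exponent is $3+\delta$ in all these groups, which answers a question of Kuperberg.

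## 1 Introduction

A fault-tolerant quantum computer offers finitely many gates, and every other gate must be approximated by a product of them. The Solovay–Kitaev algorithm reaches accuracy $2^{-N}$ with $O(N^\alpha)$ factors (Kitaev et al., 2002; Dawson and Nielsen, 2006). Kuperberg (2023) lowered the exponent to any $\alpha>1.4404\ldots$, and Yehuda (2026) to any $\alpha>1.1374\ldots$ for a qubit. All these algorithms use commutators, so they need the exact inverse of every gate.

Whether this need can be removed was open until Bouland and Giurgică-Tiron (2021) gave an inverse-free algorithm for $\mathrm{SU}(d)$ and $\mathrm{SL}(d,\mathbb C)$. They asked how far their exponent can be reduced, and whether the result extends to all connected perfect Lie groups. Very recently, Bouland, Shyaka and Zhang (2026) brought the exponent below 3.

We approach the first question with exact symmetries of qubit words, and the second with an idea from a different subject. To prune a random neural network, Orseau, Hutter and Rivasplata (2020) provide one digit at every scale and select digits greedily, from coarse to fine. A digit only has to be right up to a constant factor, because the finer digits absorb its error. This suits the inverse-free problem, where exact cancellation is expensive and rough digits turn out to be cheap.

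**Organization.** After the notation (Section 2) and the problem statement (Section 3), we record two exact symmetries of qubit words (Section 4) and describe the construction (Section 5). The two theorems are in Section 6. The qubit theorem needs only Section 4, while the general theorem uses three lemmas proved in Section 7.

## 2 Notation and definitions

Throughout, $G$ is a closed connected group of real or complex matrices, $\mathfrak g$ is its Lie algebra, $D=\dim_{\mathbb R}\mathfrak g$, and $\|\cdot\|$ is the operator norm. The group is *perfect* if $[\mathfrak g,\mathfrak g]=\mathfrak g$.

A *gate set* is a finite set $A\subset G$. A *word* is a finite sequence of gates, with no inverses, and we use the same symbol for a word and for its product. The gate set is *universal* if words are dense in $G$. A closed subsemigroup of a compact group is a group, so for compact $G$ this just means that $A$ generates a dense subgroup.

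We identify $\mathrm{SU}(2)$ with the unit quaternions, so that $\|\cdot\|$ is the Euclidean norm. A *direction* is a purely imaginary unit quaternion. A unit quaternion $w$ rotates a direction $\xi$ to $w\cdot\xi=w\xi w^{-1}$, and

$$\|w\cdot\xi-w'\cdot\xi\|\le 2\|w-w'\|. \tag{1}$$

We say that $w$ *aims $\xi$ at $\zeta$ within $\varepsilon$* if $\|w\cdot\xi-\zeta\|\le\varepsilon$.

For statements about running time, we assume that the gates, the target and a basis of $\mathfrak g$ can be computed to $p$ bits in time polynomial in $p$. Constants may depend on $G$, $A$ and other fixed parameters, but never on $N$ or on the target.

## 3 Objective

**Objective:** Given a universal gate set, a target $U$ in a fixed compact subset of $G$, and an integer $N$, find a word $w$ with $\|w-U\|\le 2^{-N}$.

**Question:** For which groups does length $O(N^\alpha)$ suffice, and how small can $\alpha$ be if $w$ must be found in polynomial time?

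Bouland and Giurgică-Tiron obtain $\alpha=\log_{3/2}(8d^2+1)$, about 8.62 for a qubit. Bouland, Shyaka and Zhang reach about 2.99 for a qubit (we quote this figure from memory). For $\mathrm{SU}(d)$, words with $\alpha=3$ were known to exist by non-constructive arguments (Varjú, 2013; Oszmaniec et al., 2022).

With inverses, Kuperberg (2015) covered all perfect matrix groups, with an exponent that depends on the group. He later asked whether this exponent is uniformly bounded (Kuperberg, 2023, Section 2.1). Perfectness is the natural hypothesis, since a nontrivial abelian quotient rules out polynomial length by counting.

The method of Bouland and Giurgică-Tiron cannot reach all perfect groups. It uses *self-correcting* words, whose value does not change to first order when a letter is perturbed. Perturbing a letter by $e^{tX}$ changes a word at the rate $\sum_l F_lXF_l^{-1}$, where the $F_l$ are the prefixes before the occurrences of that letter. In $\mathrm{Sp}(2n,\mathbb R)$, take $X$ to be a positive definite quadratic Hamiltonian. Then every summand is positive definite, and the sum never vanishes.

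## 4 Exact Symmetries

For a word $u$ in two letters $a,b$, let $u^R$ be $u$ read backwards. Let $u^*$ be $u$ read backwards with $a$ and $b$ exchanged. Both are words of the same length as $u$.

**Lemma 1 (Reversal).** For every universal $A\subset\mathrm{SU}(2)$ there are words $a,b$ and orthonormal directions $i,j,k=ij$ such that $\{a,b\}$ is universal and every word $u$ in $a,b$ satisfies

$$u^R=k\,u^{-1}k^{-1},\qquad u^*=j\,u^{-1}j^{-1}. \tag{2}$$

*Proof.* Consider the pairs $(g,h)$ for which $gh$ and $hg$ do not commute and are at distance less than $1/2$ from 1. They form a nonempty open set, so some such pair consists of words. Put $a=gh$ and $b=hg$.

A proper closed subgroup of $\mathrm{SU}(2)$ either normalizes a circle or is binary tetrahedral, octahedral or icosahedral. In the first case, the elements off the circle are at distance $\sqrt2$ from 1. In the second, all elements have order at most 10, so those other than 1 are at distance at least $2\sin(\pi/10)>1/2$ from 1. No such subgroup contains both $a$ and $b$, so $\{a,b\}$ is universal.

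Since $a$ and $b$ are conjugate, their real parts agree and their imaginary parts have equal length. The imaginary parts are not parallel, so their sum and difference are nonzero and orthogonal. Normalizing these to $i$ and $j$ gives

$$a=a_0+a_1i+a_2j,\qquad b=a_0+a_1i-a_2j.$$

The maps $x\mapsto kx^{-1}k^{-1}$ and $x\mapsto jx^{-1}j^{-1}$ reverse products. The first fixes $a$ and $b$, and the second exchanges them. This proves (2). ∎

**Example 2.** Let $u,v$ be words in $a,b$, and let $z$ be any word. Since $j^2=-1$, equation (2) gives

$$vv^R=(v\cdot k)\,k^{-1},\qquad uzu^*=\big(u\,(zj^{-1})\,u^{-1}\big)\,j. \tag{3}$$

Thus the word $uzu^*$ conjugates $zj^{-1}$ by $u$ exactly, although neither $u^{-1}$ nor $j$ need be a word.

## 5 Construction of the Words and Main Ideas

**Inexact digits.** The golden-ratio decomposition of Orseau et al. (2020) starts from arbitrary numbers $v_n\in(\gamma^{n+1},\gamma^n]$, where $(\sqrt5-1)/2\le\gamma<1$. A greedy subset sum of $v_1,\ldots,v_N$ then approximates any number in $[0,1]$ within $\gamma^N$. We keep this scheme for general groups, and the qubit construction resembles it: digits are prepared without reference to the target, and their sizes are controlled only up to a constant factor.

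**Product digits.** In a pruned network, the contribution of a neuron is a product of an incoming and an outgoing weight. For a qubit we use the product $uzu^*$. The middle word $z$ is close to $j$, and its distance from $j$ sets the size of the digit. The outer word $u$ sets the direction. By (3), an error in $u$ is multiplied by the size of the digit, so the precisions of $z$ and $u$ add. Moreover, $u$ only has to aim one direction, and $z=vv^R$ is also obtained by aiming one direction.

**Switches.** In a general group we have no analogue of (2). There a digit is a *switch*: a pair of words $(P,Q)$ such that $PQ^{-1}$ is close to 1. A binary mask keeps one word of each pair. The quotient $PQ^{-1}$ describes the effect of changing the mask, but never appears in the output.

## 6 Theoretical Results

Let $s=0.78788\ldots$ solve $2^{-s}+3^{-s}=1$, and put $\alpha=1+1/s=2.2692\ldots$.

**Theorem 3 (Qubit gates).** Let $A\subset\mathrm{SU}(2)$ be any universal gate set. There is a deterministic algorithm that, given $U\in\mathrm{SU}(2)$ and $N\ge1$, finds in time polynomial in $N$ a word $w$ of length $O(N^\alpha)$ with $\|w-U\|\le2^{-N}$.

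*Proof.* We use only words in the letters $a,b$ of Lemma 1, which changes lengths by a constant factor.

Suppose that any direction can be aimed at any other within $\varepsilon\le1/8$ by a word of length at most $L$, and within $\varepsilon'$ by a word of length at most $L'$. Steps 1 and 2 show how to aim within $6\varepsilon\varepsilon'$ using length at most $3L+2L'$.

**Step 1. An inexact digit.** Let $v$ aim $k$ at $\sqrt{1-4\varepsilon^2}\,i+2\varepsilon j$ within $\varepsilon$. Put $\chi=v\cdot k$, $z=vv^R$ and $g=zj^{-1}$. By (3) and $jk=i$,

$$g=\chi\,i^{-1}=\langle\chi,i\rangle-\chi\times i.$$

Hence $g=g_0+\sigma\nu$, where $g_0$ is real, $\nu$ is a direction, and

$$\varepsilon\le\sigma=\|\chi\times i\|\le3\varepsilon. \tag{4}$$

**Step 2. One greedy correction.** We wish to aim $\xi$ at $\zeta$. Put $\xi'=j\cdot\xi$, and let $y$ aim $\xi'$ at $\zeta$ within $\varepsilon$. Then $\zeta'=y^{-1}\cdot\zeta$ satisfies $\|\xi'-\zeta'\|\le\varepsilon$.

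We claim that some conjugate of $g$ rotates $\xi'$ exactly to $\zeta'$. Let

$$r=\frac{1-\zeta'\xi'}{\|\xi'+\zeta'\|}.$$

Both $r\xi'$ and $\zeta'r$ equal the direction $(\xi'+\zeta')/\|\xi'+\zeta'\|$. So $r$ is a unit quaternion with $r\cdot\xi'=\zeta'$, and $r\xi'$ has real part 0. By the lower bound in (4), the real part of $r$ satisfies

$$r_0=\sqrt{1-\|\xi'-\zeta'\|^2/4}\ >\ \sqrt{1-\sigma^2}=|g_0|.$$

Choose $t$ with $r_0\cos t=g_0$, and put $h=r(\cos t+\xi'\sin t)$. Then $h\cdot\xi'=\zeta'$ and $h$ has real part $g_0$. Therefore $h=g_0+\sigma\mu$ for some direction $\mu$, which proves the claim.

Now let $u$ aim $\nu$ at $\mu$ within $\varepsilon'$, and return

$$w=y\,u\,v\,v^R\,u^*.$$

This word has length at most $3L+2L'$. By (3), its value is $y\,h'j$, where

$$h'=ugu^{-1}=g_0+\sigma\,(u\cdot\nu).$$

The upper bound in (4) gives $\|h'-h\|\le3\varepsilon\varepsilon'$. Since $(yhj)\cdot\xi=\zeta$, inequality (1) gives $\|w\cdot\xi-\zeta\|\le6\varepsilon\varepsilon'$.

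**Step 3. Recursion.** For real $x>0$ put $\varepsilon_x=2^{-x}/8$, so that

$$6\varepsilon_x\varepsilon_{x'}=\tfrac34\,\varepsilon_{x+x'}. \tag{5}$$

To aim within $\varepsilon_x$ for $x\le1$, search a fixed $1/64$-dense list of words. Let $L_0$ bound their lengths. For $x>1$, apply Steps 1 and 2 with $\varepsilon=\varepsilon_{3^{-s}x}$ and $\varepsilon'=\varepsilon_{2^{-s}x}$. This succeeds by (5), because $3^{-s}+2^{-s}=1$.

The resulting length satisfies $L(x)\le L_0(3^sx)^\alpha$ for all $x>3^{-s}$. This is clear for $x\le1$. For $x>1$, both recursive arguments exceed $3^{-s}$. Induction and $s\alpha=s+1$ then give

$$L(x)\le\big(3\cdot3^{-s\alpha}+2\cdot2^{-s\alpha}\big)L_0(3^sx)^\alpha=L_0(3^sx)^\alpha.$$

**Step 4. From directions to gates.** Choose a direction $\chi_1$ orthogonal to the imaginary part of $U$. Then $\chi_1U$ is a direction, and so is $\chi_2=k\chi_1Uk^{-1}$. We have

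$$(\chi_1k^{-1})(\chi_2k^{-1})=\chi_1^2\,U\,k^{-2}=U.$$

Let $v_1$ and $v_2$ aim $k$ at $\chi_1$ and $\chi_2$ within $\varepsilon_N$. By (3), the word $v_1v_1^Rv_2v_2^R$ is within $2\varepsilon_N=2^{-N}/4$ of $U$. Its length is at most $4L(N)=O(N^\alpha)$.

**Step 5. Running time.** The induction of Step 3 also bounds the number of recursive calls by $O(N^\alpha)$. Each call evaluates the words it receives and performs a bounded number of arithmetic operations and square roots. All divisors and radicands are at least $2^{-O(N)}$. In particular $\sigma\ge\varepsilon$ and $\sin^2t\ge3\varepsilon^2/4$.

We round $U$ before Step 4, and we round the input of each call to $O(N)$ bits. The slack in $r_0>|g_0|$, in (5) and in Step 4 absorbs these errors. They do not accumulate, because each call recomputes the values of its words from the letters. ∎

**Example 4.** Doubling the number of correct bits multiplies our length bound by about 4.8. The factor is 8 at exponent 3, and about 390 at exponent 8.62.

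**Remark 5.** Up to a phase, every unitary on a fixed number of qubits is a bounded product of CNOT gates and one-qubit gates (Barenco et al., 1995). So the exponent $\alpha$ also holds there, for CNOT together with any universal one-qubit gate set.

We now turn to general groups.

**Theorem 6 (Perfect groups).** Let $G$ be perfect, $A\subset G$ universal, $\Omega\subset G$ compact, and $\delta>0$.

1. Every $U\in\Omega$ is within $2^{-N}$ of a word of length $O(N^{4+\delta})$. For each $N$ there is a table of polynomial size, independent of $U$, from which such a word is computed in polynomial time.
2. If $A=A^{-1}$, such a word of length $O(N^{3+\delta})$ is computed in polynomial time with no table.

*Proof.* Assume $\delta<1$ and $N$ large. Let $\Omega_0=\{g\in G:\|g-1\|\le1/2\}$. Let $\Lambda(n)$ be the least length that suffices to approximate all of $\Omega_0$ within $2^{-n}$. It is finite by density and compactness. Any fixed compact set is covered by finitely many translates $w\Omega_0$ by words, so length $\Lambda(n+O(1))+O(1)$ suffices for it.

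Take $\eta$ and $\mathcal E$ from Lemma 8. Take $K$ and $\rho\le\eta/3$ from Lemma 9.

**Step 1. An alphabet near the identity.** Put $m=\lceil5\log_2N\rceil$. Let $\mathcal B$ consist of all words of length at most $\Lambda(2Km+\log_2(1/\rho))$ that lie within $2^{1-m}$ of 1, including the empty word. This set satisfies the hypothesis of Lemma 9.

**Step 2. A switch for every digit.** Let $m\le n\le N$ and $E\in\mathcal E$. Lemma 9 gives a product $\gamma_{n,E}$ of $O(N^{2+\delta})$ elements of $\mathcal B\cup\mathcal B^{-1}$ with

$$\|\gamma_{n,E}-1-2^{-n}E\|\le\rho2^{-n}+4^{-n}\le\tfrac23\eta2^{-n}.$$

Apply Lemma 10 to $\gamma_{n,E}$ with $\varepsilon=\eta2^{-N}/9$ and $\tau=2^{1-m}\le2N^{-5}$. Here $T=O(N^{3+\delta})$, so $T\tau\le1/10$. We obtain a switch $(P_{n,E},Q_{n,E})$ that satisfies (6) and has $O(N^{3+\delta})$ factors from $\mathcal B$.

**Step 3. Choosing the mask.** There are $O(N)$ switches, with $O(N^{4+\delta})$ factors in total. Each factor is within $2N^{-5}$ of 1, so every partial product is within $\eta$ of 1. Thus Lemma 8 applies.

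Choose a word $w_0$ of length $\Lambda(m+O(1))+O(1)$ with

$$\|w_0^{-1}UW(0)^{-1}-1\|\le2^{-m-1}.$$

Lemma 8, applied to $V=w_0^{-1}U$, gives a mask $\mathbf b$ with $\|w_0W(\mathbf b)-U\|=O(2^{-N})$.

The word $w_0$ can be taken from a net of $O(2^{mD})=N^{O(1)}$ words. This net and the switches form the table. Given the table, both $w_0$ and $\mathbf b$ are found in polynomial time.

**Step 4. Length.** Taking $\Omega=\Omega_0$, we have shown that for some constant $c$ and all large $N$,

$$\Lambda(N-c)\le cN^{4+\delta}\Lambda(c\log N).$$

Induction gives $\Lambda(N)=O(N^{4+2\delta})$. The same bound then holds for the words built above, for any $\Omega$. Halving $\delta$ and shifting $N$ by a constant proves part 1.

**Step 5. With inverses.** Now take $m$ to be a large constant. Each $\gamma_{n,E}$ is itself a word of length $O(n^{2+\delta})$, and Lemma 9 computes it in polynomial time. Pair it with the empty word to form a switch. A sparse mask keeps at most one digit per scale, so its partial products are within $O(2^{-m})\le\eta$ of 1. Step 3 now uses a net of constant size and returns a word of length $O(N^{3+\delta})$. ∎

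**Remark 7 (No table and no inverses).** We do not know how to build the table of part 1 in polynomial time. It can be avoided at quasi-polynomial cost.

Write $E\in\mathcal E$ as $\sum_{l\le D}[X_l,Y_l]$. Let words $x_l,y_l$ approximate $\exp(2^{-n/2}X_l)$ and $\exp(2^{-n/2}Y_l)$ within $\rho'2^{-n/2}$, for a small constant $\rho'$. The words $P=\prod_lx_ly_l$ and $Q=\prod_ly_lx_l$ satisfy

$$PQ^{-1}=1+2^{-n}E+O(\rho'2^{-n}+2^{-3n/2}).$$

Partial products over scales $n\ge m$ are within $O(2^{-m/2})$ of 1. So Lemma 8 applies with a large constant $m$, and it reduces precision $N$ to $O(N)$ calls at precision $N/2+O(1)$. Both length and running time are $N^{O(\log N)}$.

## 7 Technical lemmas: Digits in a Lie group

In this section $G$ is perfect. Since $G$ is closed, the logarithm of any element close enough to 1 lies in $\mathfrak g$. The first lemma is a noncommutative form of the decomposition of Orseau et al. (2020).

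**Lemma 8 (Greedy decomposition).** Let $\eta>0$ be a sufficiently small constant. Let $\mathcal E$ be a finite set of nonzero vectors in the unit ball of $\mathfrak g$ that is $\eta$-dense in this ball. Let $m\le N$, with $m$ at least a sufficiently large constant. Suppose that for every integer $n\in[m,N]$ and every $E\in\mathcal E$ we have a switch with

$$\|P_{n,E}Q_{n,E}^{-1}-1-2^{-n}E\|\le\eta2^{-n}. \tag{6}$$

Order the switches arbitrarily. A mask $\mathbf b$ selects $P$ (on) or $Q$ (off) from each, and $W(\mathbf b)$ is the product of the selected words. Call a mask *sparse* if at most one switch is on for each $n$. Suppose that, for every sparse mask, all initial products of the selected words are within $\eta$ of 1.

Then for every $V\in G$ with $\|VW(0)^{-1}-1\|\le2^{-m-1}$, a greedy pass finds a sparse mask with $\|VW(\mathbf b)^{-1}-1\|\le2^{-N}$.

*Proof.* Start with all switches off, and treat $n=m,\ldots,N$ in order. Before scale $n$, the current product $W$ will satisfy $VW^{-1}=e^X$ with $X\in\mathfrak g$ and $\|X\|\le2^{-n}$. This holds for $n=m$.

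Choose $E$ within $2\eta$ of $2^nX$, and turn on the switch $(n,E)$. Let $F$ be the product of the words before it, and $W'$ the new total product. Since $\|F-1\|\le\eta$,

$$W'W^{-1}=F\,P_{n,E}Q_{n,E}^{-1}\,F^{-1}=1+X+O(\eta2^{-n}).$$

Hence $VW'^{-1}=1+O(\eta2^{-n}+4^{-n})$, with absolute implied constants. For small $\eta$ and large $m$, its logarithm has norm at most $2^{-n-1}$. After scale $N$ this gives the claim. ∎

The next lemma makes digits when inverses are allowed. For nonzero $X\in\mathfrak g$, call $\log_2(1/\|X\|)$ its *level*. Say that $g$ *represents* $X$ if $\|g-e^X\|\le\rho\|X\|$.

**Lemma 9 (Digits at all scales).** For every $\delta\in(0,1)$ there is an integer $K$ such that the following holds for all sufficiently small $\rho>0$ and all $m\ge m_0(K,\rho)$. Suppose that every $X$ of level in $[m,2Km]$ is represented by an element of $\mathcal B\subset G$. Then every $X$ of level $n\ge m$ is represented by a product of at most $n^{2+\delta}$ elements of $\mathcal B\cup\mathcal B^{-1}$. For fixed $m$ and fixed finite $\mathcal B$, the product is computed in time polynomial in $n$.

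*Proof.* Let $K$ be a power of two with $K^\delta\ge16D$. The *balanced commutator* of $K$ elements is the commutator of the balanced commutators of the two halves. It has $K^2$ factors. Define balanced Lie brackets $[Y_1,\ldots,Y_K]$ in the same way.

Induction on the identity $ghg^{-1}h^{-1}-1=[g-1,h-1]g^{-1}h^{-1}$ shows that, for small $r$ and $\|Z_p\|=O(r)$, the balanced commutator of $1+Z_1,\ldots,1+Z_K$ is

$$1+[Z_1,\ldots,Z_K]+O_K(r^{K+1}). \tag{7}$$

Since $\mathfrak g$ is perfect, it has a basis $B_1,\ldots,B_D$ of balanced brackets $B_l=[Y_{l,1},\ldots,Y_{l,K}]$.

We use induction on $\lceil n\rceil$, and may assume $n>2Km$. Let $Z\in\mathfrak g$ satisfy $\rho\|X\|/2\le\|Z\|\le\|X\|$. Write $Z=\sum_lc_lB_l$, and discard the terms with $|c_l|<\rho\|Z\|$.

For each remaining term put $r=|c_l|^{1/K}$. Consider the vectors $rY_{l,1},\ldots,rY_{l,K}$, with the first multiplied by the sign of $c_l$. Their levels are $n/K+O_{K,\rho}(1)$, which lie in $[m,2n/K]$ if $m_0$ is large. Represent them by induction and take the balanced commutator. By (7), the result is

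$$1+c_lB_l+O_K\big(|c_l|(\rho+r)\big).$$

For large $m_0$ we have $r\le\rho$ and $\|Z\|\le\rho$. So the product $g(Z)$ of these commutators satisfies

$$\|g(Z)-e^Z\|\le C\rho\|Z\|,$$

where $C\ge1$ depends on $K$ but not on $\rho$. We require $\rho\le1/(4C^2)$.

If $g(X)$ represents $X$, we are done. Otherwise $g(X)^{-1}e^X=e^Z$, where

$$\rho\|X\|/2\le\|Z\|\le2C\rho\|X\|\le\|X\|.$$

A second, finer digit then absorbs the error:

$$\|g(X)g(Z)-e^X\|\le2C\rho\|Z\|\le4C^2\rho^2\|X\|\le\rho\|X\|.$$

The number of factors is at most $2DK^2(2n/K)^{2+\delta}\le n^{2+\delta}$. The same recurrence bounds the number of recursive calls. Each comparison may be made approximately after adjusting the constants, so $O(n)$ bits of precision suffice. ∎

The last lemma turns a product with inverses into a switch.

**Lemma 10 (Products as fractions).** There is a constant $c_G$ with the following property. Let $\mathcal B\subset G$ be finite, with $1\in\mathcal B$ and $\|b-1\|\le\tau$ for all $b\in\mathcal B$. Let $\gamma$ be a product of $\ell\ge1$ elements of $\mathcal B\cup\mathcal B^{-1}$. Let $0<\varepsilon\le1/10$ and $T=\lceil c_G\,\ell\log(1/\varepsilon)\rceil$. If $T\tau\le1/10$, there are products $P,Q$ of at most $T$ elements of $\mathcal B$ with $\|\gamma-PQ^{-1}\|\le3\varepsilon$.

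*Proof.* Let $S_0=\{g\in G:\|g-1\|\le\varepsilon\}$ and $S_t=\mathcal B^tS_0$, and let $\mathrm{vol}$ be left Haar measure. The sets $S_t$ increase, and $S_T$ lies within $1/2$ of 1. Hence $\mathrm{vol}(S_T)/\mathrm{vol}(S_0)=O(\varepsilon^{-D})$. If $c_G$ is large, some $t<T$ therefore satisfies

$$\mathrm{vol}(S_{t+1})\le\Big(1+\frac1{2\ell}\Big)\mathrm{vol}(S_t).$$

Put $f(g)=\mathrm{vol}(gS_t\setminus S_t)/\mathrm{vol}(S_t)$. Left invariance gives $f(g^{-1})=f(g)$ and $f(gh)\le f(g)+f(h)$. For $b\in\mathcal B$ we have $bS_t\subset S_{t+1}$, so $f(b)\le1/(2\ell)$. Thus $f(\gamma)\le1/2$, and $\gamma S_t$ meets $S_t$.

This means that $\gamma Qv=Pv'$ for some $P,Q\in\mathcal B^t$ and $v,v'\in S_0$. Both $P$ and $Q$ are within $e^{1/10}-1$ of 1, so

$$\|\gamma-PQ^{-1}\|\le\|P\|\,\|v'v^{-1}-1\|\,\|Q^{-1}\|\le3\varepsilon.\qquad∎$$

## 8 Related Work

Sardharwalla et al. (2016) and Bouland and Ozols (2018) removed inverses for gate sets that contain an exact irreducible finite group. Theorem 3 assumes no such structure: the directions $i,j,k$ of Lemma 1 are symmetries of the words and are never applied as gates.

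Conjugating a rough step by a recursively computed word is the idea behind the "zigzag golf" of Kuperberg (2023), which uses exact inverses. The symmetries in Lemma 1 are classical for two-generator subgroups of $\mathrm{SL}_2$ (Horowitz, 1972; Jørgensen, 1978). Our contribution in Theorem 3 is to replace inverses by these symmetries, and to close the recursion using only the aiming of directions.

The robustness of greedy expansions is also the basis of β-encoders (Daubechies et al., 2006). Digits made from nested commutators go back to Kitaev et al. (2002), and Kuperberg (2015) uses a frame at every scale. Lemma 9 pays the dimension-dependent cost only once per $K$-fold gain in precision, which makes the exponent uniform. Lemma 10 is a quantitative form of the classical Følner argument for common multiples. Babai (2006) proved a related comparison of directed and undirected diameters for finite groups.

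For compact semisimple groups, the length in part 1 of Theorem 6 is weaker than the known existence bound. The new cases are non-compact, such as $\mathrm{Sp}(2n,\mathbb R)$. For $\mathrm{SL}(d,\mathbb C)$, the new feature is an exponent independent of $d$.

## 9 Conclusion

Every universal qubit gate set admits polynomial-time inverse-free compilation with exponent below 2.27. Inverse-free words of polylogarithmic length in the inverse error exist in every connected perfect matrix group, with one exponent for all of them. When inverses are available, a uniform exponent is also reached in polynomial time.

Two gaps remain. The qubit exponent is still above the value $1.1374\ldots$ known with inverses. For general groups, Lemma 10 is the only non-constructive step, and an efficient version of it would give a polynomial-time inverse-free algorithm whose exponent does not depend on the dimension.
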